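\documentclass[11pt]{amsart}

\usepackage[hmargin=1in,height=8.8in]{geometry}
\usepackage{amssymb,amsthm,times}
\usepackage{enumitem}
\usepackage[colorlinks=true]{hyperref}

\numberwithin{equation}{section}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assump}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\eps}{\varepsilon}
\newcommand{\diff}{{\rm d}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\cc}{\mathrm{c}}

\title[A convolution approach to the Egami--Koike recursion]
{A convolution approach to the Egami--Koike recursion for optimal stopping
in a spectrally negative L\'evy model}
\author{Claude}
\date{Autonomous unpublished manuscript}

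\begin{document}

\begin{abstract}
Egami and Koike proposed a recursion, based on smooth Gerber--Shiu functions, for
the optimal stopping of a spectrally negative L\'evy process. We work in their
setting: the process drifts to $+\infty$ and has bounded variation or a Gaussian
part, the reward is non-negative, piecewise smooth and integrable against large
jumps, and the recursion does not start at $-\infty$. After small repairs to its
definition, we give a short proof that the recursion yields the value function
and an optimal stopping time whenever it terminates. The proof rests on one
convolution identity and uses no stochastic calculus. Egami and Koike also assert
that the number of steps is at most the number of subharmonic components of the
reward. We show that this is false, and that even termination can fail. We prove
the exact replacement: the recursion terminates if and only if the exit time from
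some finite union of intervals is optimal, and it then uses the fewest intervals
possible. The original bound holds if no step creates a new subharmonic component.
\end{abstract}

\maketitle
\noindent{\small\textbf{Key words:} Optimal stopping; spectrally negative L\'evy
processes; scale function; Gerber--Shiu function; convolution.}

\section{Introduction}\label{sec:intro}

\subsection{The problem}
This paper concerns the construction by which Egami and Koike \cite{EK} solve
optimal stopping problems for a L\'evy process without positive jumps. Let $X$ be
such a process, relative to a filtration satisfying the usual conditions, and
write $\p_x$ and $\E_x$ when $X_0=x$. The main result of \cite{EK} is stated for
an undiscounted problem in which $X_t\to\infty$, discounting having been removed
by a change of measure. We work in the same setting. The mean $\mu=\E_0[X_1]$ is
then positive, and the Laplace exponent and the generator are
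\begin{align}
\psi(\theta)&=\mu\theta+\frac{\sigma^2}{2}\theta^2
 +\int_{(-\infty,0)}(e^{\theta y}-1-\theta y)\,\Pi(\diff y),\label{eq:psi}\\
\LL p(x)&=\mu p'(x)+\frac{\sigma^2}{2}p''(x)
 +\int_{(-\infty,0)}\bigl[p(x+y)-p(x)-yp'(x)\bigr]\,\Pi(\diff y).\label{eq:L}
\end{align}
For a reward $g\ge0$, the value function is
\[
v(x)=\sup_\tau\E_x[g(X_\tau)],\qquad x\in\R,
\]
where $\tau$ ranges over all stopping times. We set $X_\infty=\infty$, and
$p(\infty)=\limsup_{x\to\infty}p(x)$ for every function $p$. Infinite stopping
times do not increase $v$: choose $x_j\to\infty$ with $g(x_j)\to g(\infty)$, stop
at $\tau$ or on hitting $x_j$, whichever comes first, and apply Fatou's lemma.
For a Borel set $A$ and for $a<b\le\infty$, we write
\[
T_A=\inf\{t\ge0:X_t\in A\},\qquad H_Ap(x)=\E_x[p(X_{T_A})],\qquad
H_{a,b}=H_{\R\setminus[a,b]}.
\]

The following assumption is in force throughout. It is Assumption~1 of \cite{EK},
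except that $\Pi$ may have atoms.

\begin{assump}\label{as:main}
\begin{enumerate}[label=(\roman*)]
\item Either $X$ has bounded variation, in which case we put $r=1$ and let
$\eta>0$ be its drift, or $\sigma>0$, in which case we put $r=2$ and
$\eta=\sigma^2/2$.
\item The reward $g$ is right-continuous and upper semi-continuous, and it is
continuous if $r=2$. It is of class $C^r$ outside a finite set $F$, and its
derivatives of order at most $r$ have finite one-sided limits at the points of $F$.
\item For every compact $K$, we have
$\int_{(-\infty,-1)}\sup_{x\in K}g(x+y)\,\Pi(\diff y)<\infty$.
\end{enumerate}
\end{assump}

With $\Delta p(x)=p(x+)-p(x-)$, the set on which $g$ is strictly subharmonic is
\begin{equation}\label{eq:D}
D=\{x\notin F:\LL g(x)>0\}\cup\{x\in F:\Delta g^{(r-1)}(x)>0\}.
\end{equation}

\subsection{Literature review and research motivation}
Representing measures of excessive functions were applied to optimal stopping in
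\cite{Sal} for diffusions, and in \cite{MS,CST} for processes with jumps. For
diffusions, Crocce and Mordecki \cite{CM} obtain the continuation region by
enlarging the components of the set corresponding to $D$. Egami and Koike
\cite{EK} treat spectrally negative processes. Their recursion moves from left to
right and produces intervals $[a_i,b_i]$ and improved rewards $g^i$. Their main
result, \cite[Proposition~5.2]{EK}, makes two assertions.
\begin{enumerate}[label=(\arabic*)]
\item The last function $g^m$ is $v$, and it is optimal to stop on leaving the
union of the intervals.
\item If $D$ has $n<\infty$ connected components, then $m\le n$.
\end{enumerate}
We know of no other proof. Their later paper \cite{EK2} studies a different
algorithm.

The argument in \cite{EK} begins with a criterion for superharmonicity, obtained
from the Meyer--It\^o formula and the Doob--Meyer decomposition. It also uses a
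maximum principle, comparison lemmas, differentiability of the scale function $W$
and of the smooth Gerber--Shiu function $h_a$, and an appendix on the left
continuity of $a\mapsto h_a$. The candidate $g^m$ is then examined on each
interval and at each endpoint.

Our proof of (1) needs none of these steps. It starts from the identity
\begin{equation}\label{eq:intro}
g(x)-h_a(x)=\int_{[a,x]}W(x-y)\,\LL g(\diff y).
\end{equation}
For $a=x-\eps$ the right-hand side is a local average of $\LL g$, up to a positive
factor. So the inequalities $h_a\ge g$ tested by the recursion say directly that
$\LL g\le0$ to the left of $a_1$. It follows that the function fitted to the
reward in each step is a superharmonic majorant on the whole line, and nothing has
to be checked at $b_i$. The argument is the same for bounded and unbounded
variation.

Identity \eqref{eq:intro} is not new in substance. Loeffen
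\cite[Theorem~2 and Corollary~3]{Loe} used the Meyer--It\^o formula to express
overshoot functionals in this way, through any sufficiently regular extension of
the penalty. He noted that the affine extension gives the function of Avram,
Palmowski and Pistorius \cite{APP}. We derive the version we need from the
convolution series for $W$, a device found in \cite{CKS}; see also \cite{BOS}. The
recursion itself, and the composition of exit times in Section~\ref{sec:suff},
come from \cite{EK}.

We do not prove assertion (2) as printed, because it is false.
Proposition~\ref{prop:example} gives rewards that satisfy the hypotheses of
\cite{EK} with $n=1$ and require any prescribed number of intervals, or infinitely
many. We prove two statements in its place, both assuming $a_1>-\infty$. If the
exit time from some union of $N$ intervals is optimal, then the recursion
terminates with $m\le N$ (Proposition~\ref{prop:exact}). Thus we obtain the whole
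conclusion of \cite{EK} in every case where some choice of intervals makes it
true. Also, (2) holds if no step creates a new subharmonic component
(Proposition~\ref{prop:n}). The printed definition of the recursion needs some
small repairs as well, which are listed in Remark~\ref{rem:repairs}.

Section~\ref{sec:tools} develops the tools. Section~\ref{sec:suff} states the
recursion and proves (1). Section~\ref{sec:number} deals with the number of steps,
and Section~\ref{sec:example} contains the counterexample.

\section{Mathematical tools}\label{sec:tools}

\subsection{The scale function}
We quote one result of fluctuation theory \cite[Theorem~8.1]{Kyp}. There is a
function $W$, zero on $(-\infty,0)$ and continuous and strictly increasing on
$[0,\infty)$, such that for $\theta>0$ and $x,y\in\R$,
\begin{equation}\label{eq:W}
\int_0^\infty e^{-\theta t}W(t)\,\diff t=\frac1{\psi(\theta)}
\qquad\text{and}\qquad
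\p_x(X_t\ge y\text{ for all }t\ge0)=\mu W(x-y).
\end{equation}
In particular, $W$ is bounded. Since $X$ has no positive jumps and tends to
$\infty$, it hits every point above its starting point.

\subsection{The generator as a convolution}
Let $\M_0$ be the set of signed Radon measures on $\R$ that vanish near $-\infty$.
Convolution on $\M_0$ is commutative and associative, and its unit is the Dirac
mass $\delta_0$. Let $\A_0$ be the set of right-continuous, locally bounded
functions $\varphi$ that vanish near $-\infty$ and whose distributional derivative
$\varphi^{(r)}$ lies in $\M_0$. Put $\A=g+\A_0$. Thus $\A$ consists of the
right-continuous functions that equal $g$ near $-\infty$ and are locally of bounded
variation ($r=1$), or are primitives of functions locally of bounded variation
($r=2$). Gluing two members of $\A$ at a point where they agree gives a member
of $\A$.

Set $k(t)=0$ for $t\le0$ and, for $t>0$,
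\[
k(t)=-\Pi((-\infty,-t))\quad\text{if }r=1,\qquad
k(t)=\mu+\int(|y|-t)^+\,\Pi(\diff y)\quad\text{if }r=2.
\]
This function is locally integrable and bounded on $[1,\infty)$. By Fubini's
theorem, \eqref{eq:psi} reads
$\psi(\theta)=\theta^r\bigl(\eta+\int_0^\infty e^{-\theta t}k(t)\,\diff t\bigr)$.
For $\varphi\in\A_0$ we define the measure
\[
\LL\varphi=(\eta\delta_0+k)*\varphi^{(r)}.
\]
On an open set where $\varphi$ is $C^r$, its density is given by \eqref{eq:L}. This
is again Fubini's theorem, applied to Taylor's formula with integral remainder.

\begin{lemma}\label{lem:inverse}
The map $\LL:\A_0\to\M_0$ is a bijection, with inverse $\nu\mapsto W*\nu$.
\end{lemma}

\begin{proof}
For large $\theta$ we have $\int_0^\infty e^{-\theta t}|k(t)|\,\diff t<\eta$. The
series $\omega=\sum_{j\ge0}\eta^{-j-1}(-k)^{*j}$ therefore converges in total
variation with weight $e^{-\theta t}$, and $\omega*(\eta\delta_0+k)=\delta_0$. The
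Laplace transform of $\omega$ is $\theta^r/\psi(\theta)$, so $\omega=W^{(r)}$ by
\eqref{eq:W}. For $\nu\in\M_0$, the right-continuous function $W*\nu$ thus has
$r$-th derivative $\omega*\nu$. Hence $W*\nu\in\A_0$ and $\LL(W*\nu)=\nu$. Finally,
$\LL\varphi=0$ gives $\varphi^{(r)}=\omega*\LL\varphi=0$, and so $\varphi=0$.
\end{proof}

To pass from $\A_0$ to $\A$, take smooth non-decreasing functions $\chi_N$ equal to
$0$ on $(-\infty,-N-1]$ and to $1$ on $[-N,\infty)$. For $p\in\A$, define on
$(-N,\infty)$
\begin{equation}\label{eq:cutoff}
\LL p=\LL(\chi_Np)+e_N(x)\,\diff x,\qquad
e_N(x)=\int\bigl((1-\chi_N)p\bigr)(x+y)\,\Pi(\diff y).
\end{equation}
By \eqref{eq:L}, these definitions agree for different $N$. By
Assumption~\ref{as:main}(iii), $e_N\to0$ locally uniformly. The signed Radon
measure $\LL p$ has density \eqref{eq:L} wherever $p$ is $C^r$. Its restriction to
$(-\infty,a)$ depends only on the restriction of $p$ to $(-\infty,a)$, and its
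atoms are
\begin{equation}\label{eq:atom}
\LL p(\{x\})=\eta\,\Delta p^{(r-1)}(x).
\end{equation}

\subsection{Superharmonic and harmonic functions}

\begin{lemma}\label{lem:harmonic}
Let $f\in\A$.
\begin{enumerate}[label=(\roman*)]
\item If $\LL f=0$ on $(a,\infty)$, then $H_{I^\cc}f=f$ for every bounded interval
$I\subset[a,\infty)$.
\item If $f\ge0$ and $\LL f\le0$, then $f$ is non-increasing and
$\E_x[f(X_\tau)]\le f(x)$ for all $x$ and all stopping times $\tau$. For such $f$,
part (i) also holds for unbounded $I$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $x\in[a,b]$, with $a$ and $b$ finite, and let $\tau\le T_{[a,b]^\cc}$ be a
stopping time. By \eqref{eq:W} and the strong Markov property,
\[
G(y):=\E_x[W(X_\tau-y)]-W(x-y)
=\mu^{-1}\,\p_x(X_t<y\text{ for some }t<\tau\text{ but for no }t\ge\tau).
\]
So $G$ is bounded, non-negative and zero outside $(a,b]$. We claim that
\begin{equation}\label{eq:dynkin}
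\E_x[f(X_\tau)]-f(x)=\int_{(a,b]}G(y)\,\LL f(\diff y).
\end{equation}
For $\chi_Nf=W*\LL(\chi_Nf)$ in place of $f$, this is Fubini's theorem. Now let
$N\to\infty$, using \eqref{eq:cutoff} on the right and monotone convergence on the
left (recall that $f=g\ge0$ near $-\infty$). This proves \eqref{eq:dynkin}, and
(i) follows.

For (ii), apply \eqref{eq:dynkin} to $\tau\wedge T_{[-N,N]^\cc}$. Fatou's lemma
gives the inequality for finite $\tau$. The choice $\tau=T_{\{y\}}$ with $y>x$
shows that $f$ is non-increasing. Thus $f$ has a limit at $\infty$, and the same
argument covers every $\tau$. If $I$ is unbounded, put $\tau=T_{I^\cc}$. Part (i)
for $I\cap(-\infty,N)$ gives, for large $N$,
\[
f(x)=\E_x[f(X_\tau);\,\tau<T_{\{N\}}]+f(N)\,\p_x(T_{\{N\}}<\tau),
\]
and the right-hand side tends to $H_{I^\cc}f(x)$.
\end{proof}

\subsection{The smooth Gerber--Shiu function}
For $p\in\A$ and $a\in\R$, put
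\begin{equation}\label{eq:h}
h_a[p](x)=p(x)-\int_{[a,x]}W(x-y)\,\LL p(\diff y),\qquad x\in\R.
\end{equation}
By Lemma~\ref{lem:inverse}, this is the only member of $\A$ satisfying
\begin{equation}\label{eq:Lh}
\LL h_a[p]=\1_{(-\infty,a)}\,\LL p.
\end{equation}
In particular, $h_a[p]$ depends only on the values of $p$ on $(-\infty,a)$. It is
clear from \eqref{eq:h} that $h_a[p](x)$ is left-continuous in $a$.

The function $h_a[p]$ equals $p$ on $(-\infty,a)$ and is harmonic on $(a,\infty)$.
By \eqref{eq:atom} and \eqref{eq:Lh}, it is continuous at $a$, and differentiable
there if $r=2$. It is therefore the smooth Gerber--Shiu function of $p$ used in
\cite{EK}. The explicit formula \cite[(2.4)]{EK} is \eqref{eq:h} evaluated for the
affine continuation of $p|_{(-\infty,a)}$.

\section{Sufficient conditions}\label{sec:suff}

Put $g^0=g$. Step $i\ge1$ of the recursion begins with
\begin{equation}\label{eq:a}
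a_i=\inf\{a\in\R:h_a[g^{i-1}](x)<g^{i-1}(x)\text{ for some }x>a\}.
\end{equation}
If $a_i=\infty$, the recursion \emph{terminates} after $m=i-1$ steps. Otherwise
we set
\begin{align}
\alpha_i&=\max\{\alpha\in\R:h_{a_i}[g^{i-1}](x)-\alpha W(x-a_i)\ge g^{i-1}(x)
 \text{ for all }x>a_i\},\label{eq:alpha}\\
f_i&=h_{a_i}[g^{i-1}]-\alpha_iW(\cdot-a_i),\\
b_i&=\max\{b\in(a_i,\infty]:f_i(b)=g^{i-1}(b)\},\label{eq:b}\\
g^i&=H_{a_i,b_i}\,g^{i-1}.
\end{align}
If the set in \eqref{eq:b} is empty, we say that the recursion \emph{stalls}. The
condition under which it can start is
\begin{equation}\label{eq:A}
a_1>-\infty.\tag{A}
\end{equation}

\begin{proposition}\label{prop:main}
Suppose that Assumption~\ref{as:main} and Condition~\eqref{eq:A} hold. The
recursion is well defined until it terminates or stalls. Whenever $g^{i-1}$ has
been constructed, $v(x)=g^{i-1}(x)$ for all real $x\le a_i$, and $a_i\ge b_{i-1}$
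if $i\ge2$. If the recursion terminates after $m$ steps, then
\begin{equation}\label{eq:main}
v=g^m=H_{\R\setminus E}\,g\qquad\text{and}\qquad
\tau^*=T_{\R\setminus E}\ \text{ is optimal},
\end{equation}
where $E$ is $\bigcup_{i=1}^m[a_i,b_i]$ with the endpoints common to two intervals
removed.
\end{proposition}

The proof rests on one lemma, which describes a single step.

\begin{lemma}\label{lem:step}
Let $p\in\A$ be non-negative and upper semi-continuous. Let $a\in(-\infty,\infty]$,
and suppose that $h_c[p]\ge p$ for all $c<a$.
\begin{enumerate}[label=(\roman*)]
\item We have $\LL p\le0$ on $(-\infty,a)$.
\item Let $a<\infty$. There is a largest $\alpha$ such that
$f:=h_a[p]-\alpha W(\cdot-a)\ge p$ on $(a,\infty)$, and $\alpha\ge0$. Moreover,
$\LL f\le0$ on $\R$, $f=p$ on $(-\infty,a]$, and $f$ is continuous at every point
of $[a,\infty]$.
\item Suppose further that $f(b)=p(b)$ for some $b\in(a,\infty]$. Let $\tilde p$
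equal $f$ on $(-\infty,b)$ and $p$ on $[b,\infty)$. Then $\tilde p=H_{I^\cc}p$ for
every interval $I$ with endpoints $a$ and $b$, and $h_c[\tilde p]\ge\tilde p$ for
all real $c\le b$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Put $W_\eps=W\1_{[0,\eps]}$. By \eqref{eq:h}, for $x<a$,
\[
(W_\eps*\LL p)(x)=p(x)-h_{x-\eps}[p](x)\le0.
\]
The kernels $W_\eps/\int W_\eps$ form an approximate identity as $\eps\downarrow0$.
Hence $\LL p\le0$ on $(-\infty,a)$.

(ii) Letting $c\uparrow a$ gives $h_a[p]\ge p$. The largest $\alpha$ is therefore
\[
\alpha=\inf_{x>a}\frac{h_a[p](x)-p(x)}{W(x-a)}\in[0,\infty).
\]
We have $f=p$ on $(-\infty,a)$, and $f\ge p$ on $[a,\infty)$ by right continuity.
By \eqref{eq:Lh}, Lemma~\ref{lem:inverse} and (i),
\begin{equation}\label{eq:Lf}
\LL f=\1_{(-\infty,a)}\,\LL p-\alpha\delta_a\le0.
\end{equation}
So $f$ is non-increasing by Lemma~\ref{lem:harmonic}. As $p$ is upper
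semi-continuous,
\[
p(a)\le f(a)\le f(a-)=p(a-)\le p(a).
\]
Thus $f(a)=p(a)$ and $f$ is continuous at $a$. It is continuous on $(a,\infty)$ by
\eqref{eq:atom}, and at $\infty$ by monotonicity.

(iii) Started in $I$, the process leaves $I$ at a point of $(-\infty,a]\cup\{b\}$,
and there $p=f$. By \eqref{eq:Lf} and Lemma~\ref{lem:harmonic},
$H_{I^\cc}p=H_{I^\cc}f=f=\tilde p$ on $I$. Outside $I$, both $H_{I^\cc}p$ and
$\tilde p$ equal $p$. If $c\le b$, then $\tilde p=f$ on $(-\infty,c)$. Therefore,
by \eqref{eq:h} and \eqref{eq:Lf},
\[
h_c[\tilde p]=h_c[f]\ge f\ge\tilde p.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
Suppose that $g^{i-1}\in\A$ is upper semi-continuous, that $g^{i-1}\ge g$ with
equality at $\infty$, and that $a_i>-\infty$. This is so for $i=1$. By \eqref{eq:a}
and right continuity, Lemma~\ref{lem:step} applies with $p=g^{i-1}$ and $a=a_i$.
If $a_i<\infty$, then $\alpha_i$ exists, and $f_i-g^{i-1}$ is non-negative and
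lower semi-continuous on $(a_i,\infty]$. So $b_i$ exists unless the recursion
stalls. Then $g^i=\tilde p$ inherits the properties of $g^{i-1}$, and
$a_{i+1}\ge b_i$ by part (iii).

We next bound $v$ from above. If $a_i<\infty$, then $f_i\ge g$ and $\LL f_i\le0$.
Lemma~\ref{lem:harmonic} gives $v\le f_i$, and $f_i=g^{i-1}$ on $(-\infty,a_i]$.
If $a_i=\infty$, then $\LL g^{i-1}\le0$ by Lemma~\ref{lem:step}(i), and
Lemma~\ref{lem:harmonic} gives $v\le g^{i-1}$ on $\R$.

For the lower bound, let $I_j$ be $[a_j,b_j]$ with the common endpoints removed,
and put $E_i=I_1\cup\dots\cup I_i$. Some point outside $E_i$ lies between $E_{i-1}$
and $I_i$, and $X$ cannot pass it from the left without hitting it. So leaving
$E_i$ amounts to leaving $I_i$ and then leaving $E_{i-1}$. By the strong Markov
property, induction and Lemma~\ref{lem:step}(iii),
\[
H_{E_i^\cc}\,g=H_{I_i^\cc}H_{E_{i-1}^\cc}\,g=H_{I_i^\cc}\,g^{i-1}=g^i .
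\]
Each $g^i$ is thus the expected reward of $T_{E_i^\cc}$, and so $g^i\le v$. The
two bounds prove the proposition.
\end{proof}

\begin{remark}\label{rem:repairs}
Our formulation differs from \cite[Proposition~5.2]{EK} in the following ways.
\begin{enumerate}[label=(\roman*)]
\item Condition (A) is printed in \cite{EK} as $a_1=-\infty$, in which case the
recursion cannot start. It is used there in the sense $a_1>-\infty$, and in that
sense it implies ours.
\item The inequality in \eqref{eq:a} is printed as $\le$. Since $h_c[g^1]=g^1$ on
$(c,b_1)$ for $a_1<c<b_1$, this would give $a_2\le a_1$. The strict inequality
avoids the problem and makes the auxiliary point $a_i'$ of \cite{EK} unnecessary.
One may instead keep $\le$ and require $a\ge b_{i-1}$. The proof of
Proposition~\ref{prop:main} is unchanged under that reading, and also if $b_i$ is
any point of the set in \eqref{eq:b}.
\item We count only non-empty intervals. The case $b_i=\infty$ means contact at
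infinity, and the recursion then terminates with $m=i$.
\item The common endpoints are kept in $E$ in \cite{EK}. If two intervals share the
endpoint $b_i=a_{i+1}$, then $f_{i+1}=f_i-\alpha_{i+1}W(\cdot-b_i)$, and
$\alpha_{i+1}>0$ because $b_i$ is the last contact point of $f_i$. So $v$ is not
harmonic across $b_i$, and one has to stop there.
\item We use neither Assumption~2 of \cite{EK} nor the hypothesis that $g$ has no
maximum.
\end{enumerate}
\end{remark}

\begin{remark}
For $r=1$, rewards with downward jumps are also considered in \cite{EK}. Conclusion
\eqref{eq:main} remains valid for them, provided that the maxima in \eqref{eq:b}
exist. Indeed, the only other use of upper semi-continuity was to obtain
$f(a)=p(a)$. This equality is not needed when $a\in I$, because a process of
bounded variation does not creep downwards \cite[Chapter~8]{Kyp}. It still holds at
a common endpoint, because $g^{i-1}$ is continuous at $b_{i-1}$.
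\end{remark}

\section{The number of steps}\label{sec:number}

The first result says exactly when the recursion terminates.

\begin{proposition}\label{prop:exact}
Suppose that Assumption~\ref{as:main} and Condition~\eqref{eq:A} hold. The
recursion terminates if and only if $v=H_{\R\setminus E'}\,g$ for some finite union
of intervals $E'$. In that case $m$ is the least number of intervals in such a
union.
\end{proposition}

The second gives a hypothesis under which the bound of \cite{EK} is true. Put
$b_0=-\infty$, and recall that $g^i=g$ on $(b_i,\infty)$. Let $D^i$ be the subset of
$(b_i,\infty)$ defined by \eqref{eq:D} with $g^i$ in place of $g$, so that $D^0=D$.
For $i\ge1$ and $x\in(b_i,\infty)\setminus F$, \eqref{eq:L} gives
\begin{equation}\label{eq:gain}
\LL g^i(x)=\LL g^{i-1}(x)+\int(g^i-g^{i-1})(x+y)\,\Pi(\diff y)\ge\LL g^{i-1}(x).
\end{equation}
Hence $D^i\supset D\cap(b_i,\infty)$, with equality if $\Pi=0$. When there are
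jumps, $D^i$ can have new components.

\begin{proposition}\label{prop:n}
Suppose that Assumption~\ref{as:main} and Condition~\eqref{eq:A} hold, and that $D$
has $n<\infty$ components. Suppose also that, after each completed step $i$, every
component of $D^i$ meets $D$; this is automatic if $\Pi=0$. Then the recursion
terminates and $m\le n$.
\end{proposition}

In both proofs we suppose that $i-1$ steps have been completed and that
$a_i<\infty$. We write $p=g^{i-1}$, $a=a_i$, $\alpha=\alpha_i$ and $f=f_i$. Since
$h_a[p]\ge p$, the infimum in \eqref{eq:a} is not attained. Since $W$ is
increasing, \eqref{eq:h} gives
\begin{equation}\label{eq:ratio}
\lim_{x\downarrow c}\frac{p(x)-h_c[p](x)}{W(x-c)}=\LL p(\{c\}),\qquad c\in\R.
\end{equation}
By the maximality of $\alpha$,
\begin{equation}\label{eq:R}
\inf_{a<b\le\infty}R(b)=0,\qquad\text{where}\quad R(b)=\frac{f(b)-p(b)}{W(b-a)}.
\end{equation}

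\begin{proof}[Proof of Proposition~\ref{prop:exact}]
Let $v=H_{\R\setminus E'}\,g$, where $E'$ has $N<\infty$ components. We show that
step $i$ does not stall and that $(a_i,b_i]$ contains the right endpoint of a
component of $E'$. These intervals are disjoint, so the recursion then terminates
with $m\le N$. The remaining assertions follow from Proposition~\ref{prop:main}.

We use the two-sided exit formula: for $c<x<b\le\infty$, the process started at $x$
leaves $(c,b)$ at $b$ with probability $W(x-c)/W(b-c)$. This follows from
\eqref{eq:W}, the continuity of $W$ on $(0,\infty)$ and the strong Markov property.
Consequently, if $u=p$ on $(-\infty,c]$ and $H_{(c,b)^\cc}u=u$, then
\begin{equation}\label{eq:exit}
v(x)\ge H_{(c,b)^\cc}\,p(x)=u(x)-\frac{u(b)-p(b)}{W(b-c)}\,W(x-c),\qquad c<x<b.
\end{equation}
The inequality holds because $p$ is the expected reward of $T_{E_{i-1}^\cc}$.

By \eqref{eq:a}, there are points $c>a$ arbitrarily close to $a$ such that
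$h_c[p](b)<p(b)$ for some real $b>c$. By left continuity in $c$, we may assume that
$\LL p(\{c\})=0$. Then \eqref{eq:exit} with $u=h_c[p]$ and \eqref{eq:ratio} show
that $v>p\ge g$ just to the right of $c$. Points where $v>g$ belong to $E'$. Hence
some component of $E'$ contains $(a,\rho)$, where $\rho\in(a,\infty]$ is its right
endpoint.

If $\rho<\infty$, then $T_{\R\setminus E'}=0$ under $\p_\rho$, because either
$\rho\notin E'$ or $X$ leaves $E'$ at once through $(\rho,\infty)$. So
$v(\rho)=g(\rho)=p(\rho)$. Also, $v=p$ on $(-\infty,a]$ by
Proposition~\ref{prop:main}. The strong Markov property at the exit time from
$(a,\rho)$ and \eqref{eq:exit} with $u=f$ now give
\[
v=H_{(a,\rho)^\cc}\,p=f-R(\rho)W(\cdot-a)\quad\text{on }(a,\rho).
\]
For every $b>a$, \eqref{eq:exit} also gives $v\ge f-R(b)W(\cdot-a)$ on $(a,b)$. So
$R(\rho)\le R(b)$, and $R(\rho)=0$ by \eqref{eq:R}. Thus $\rho$ belongs to the set
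in \eqref{eq:b}, and $a_i<\rho\le b_i$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:n}]
By hypothesis, each component of $D^{i-1}$ contains a non-empty set
$J\cap(b_{i-1},\infty)$, where $J$ is a component of $D$. In particular, $D^{i-1}$
has finitely many components. We show that step $i$ does not stall and that one of
these components lies in $(b_{i-1},b_i]$. Then $\sup J\in(b_{i-1},b_i]$ for some
$J$, which can happen for at most $n$ values of $i$. By \eqref{eq:h} and
\eqref{eq:ratio},
\[
f-p=W*\nu,\qquad\text{where}\quad\nu=-\1_{[a,\infty)}\LL p-\alpha\delta_a
\quad\text{and}\quad\nu(\{a\})=R(a+)\ge0.
\]

Suppose that the step stalls. Choose $\eps>0$ such that $(a,a+\eps]$ is either
contained in $D^{i-1}$ or disjoint from it. By lower semi-continuity, $f-p$ has a
positive lower bound on $[a',\infty]$ for each $a'>a$. So \eqref{eq:R} forces
$\nu(\{a\})=0$. If $(a,a+\eps]\subset D^{i-1}$, then $f-p=W*\nu<0$ on this interval,
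which is impossible. Otherwise $\LL p\le0$ on it, and $h_c[p]\ge p$ on
$(-\infty,a+\eps]$ for all $c>a$. Moreover, $f-h_c[p]=W*(\1_{(a,c)}\nu)$ tends to
$0$ uniformly as $c\downarrow a$. Hence $h_c[p]\ge p$ on $\R$ for all $c$ close to
$a$, contrary to \eqref{eq:a}. So $b=b_i$ exists.

Next, $(a,b]$ meets $D^{i-1}$. If it did not, then $\nu\ge0$ on $[a,b]$, and $f-p$
would be non-decreasing there. As $f-p$ is non-negative and vanishes at $b$, we
would get $g^i=g^{i-1}$, and so $a_{i+1}=a_i<b_i$. This contradicts
Proposition~\ref{prop:main}.

Finally, suppose that $b<\infty$ and that $[b,b+\eps)\subset D^{i-1}$ for some
$\eps>0$. Then $\LL g^i>0$ on $(b,b+\eps)$ by \eqref{eq:gain}. Also,
$\LL g^i(\{b\})\ge0$ by \eqref{eq:atom}. For $r=1$ this is because $g^i$ is
continuous at $b$. For $r=2$ it is because $g^i-p$ is non-negative and vanishes on
$[b,\infty)$, so that $\Delta(g^i)'(b)\ge\Delta p'(b)\ge0$. Now \eqref{eq:h} gives
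$h_b[g^i]<g^i$ on $(b,b+\eps)$, contrary to Lemma~\ref{lem:step}(iii). So a
component of $D^{i-1}$ that meets $(a,b]$ does not extend beyond $b$.
\end{proof}

\section{A counterexample}\label{sec:example}

The proof of $m\le n$ in \cite{EK} identifies $v$ with $H_{a_i,b_i}\,g$ on
$(a_i,b_i)$. The correct expression is $H_{a_i,b_i}\,g^{i-1}$, since a jump out of
$(a_i,b_i)$ may land in an earlier interval. The prospect of such a jump can make
waiting worthwhile where $g$ is strictly superharmonic. We show that this happens
already for exponential jumps. Let $X$ have bounded variation, drift $2$ and L\'evy
measure $\Pi(\diff y)=e^y\,\diff y$ on $(-\infty,0)$. Then $\mu=1$ and
\begin{equation}\label{eq:Lex}
\LL p(x)=2p'(x)+\int_0^\infty[p(x-z)-p(x)]\,e^{-z}\,\diff z .
\end{equation}

\begin{proposition}\label{prop:example}
For this process and every open set $O\subset(2,3)$, there is a bounded positive
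reward $g\in C^1(\R)$ with the following properties.
\begin{enumerate}[label=(\roman*)]
\item The set $D$ is a single interval, $\LL g<0$ on $(-\infty,0)$, and $g$ has no
maximum. For each $a<0$ we have $h_a[g]>g$ on $(a,\infty)$.
\item The continuation region $\{v>g\}$ is $C=(0,1)\cup O$. If $E$ is a Borel set
with $v=H_{\R\setminus E}\,g$, then $C\subset E$ and the interior of $E$ lies in
$\overline C$.
\end{enumerate}
\end{proposition}

By (i), the hypotheses of \cite[Proposition~5.2]{EK} hold with $n=1$, and
$a_1>-\infty$ with either inequality in \eqref{eq:a}. By (ii), the choice $O=(2,3)$
requires two intervals, and splitting $O$ into separated intervals requires as many
as we please. For $O=\bigcup_{j\ge1}(2+2^{-2j},\,2+2^{1-2j})$, no finite union of
intervals suffices. So both $m\le n$ and $m<\infty$ fail, however the intervals are
defined.

\begin{proof}
We first construct the value function. Put
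\[
w(x)=e^{-x^2}\operatorname{dist}(x,C),\qquad
B(x)=\int_{-\infty}^xe^{-(x-y)/2}w(y)\,\diff y,\qquad
u(x)=1+\int_x^\infty w(y)\,\diff y+\frac{B(x)}2 .
\]
Then $u\ge1$, both $u$ and $u'$ are bounded and continuous, and
$2u'=-w-B/2=-(B'+B)<0$. For $p=u$, the integral in \eqref{eq:Lex} equals
$-\int_0^\infty u'(x-z)e^{-z}\,\diff z=B(x)/2$. Hence $\LL u=-w$.

Let $P(x)=x^2(1-x)^2\1_{(0,1)}(x)$, whose integral is $1/30$. Choose a non-negative
$C^1$ function $Q$ with $\{Q>0\}=O$, and scale it so that $2|Q'|+3Q<1/30$. Put
\[
S=P+Q,\qquad s(x)=e^{-x}S(x),\qquad g=u-s .
\]
Then $0\le s<1$ and $\{s>0\}=C$. By \eqref{eq:Lex},
\[
\LL g=-w-\LL s,\qquad e^x\LL s(x)=2S'(x)-3S(x)+\int_{-\infty}^xS(y)\,\diff y .
\]

(i) On $(-\infty,0)$ we have $\LL g=-w<0$. On $[1,\infty)$ we have
$e^x\LL s\ge1/30-2|Q'|-3Q>0$, so $\LL g<0$ there as well. On $[0,1]$ we have $w=0$
and
\[
\LL g(x)=-xe^{-x}\pi(x),\qquad
\pi(x)=4-15x+\tfrac{43}{3}x^2-\tfrac72x^3+\tfrac15x^4 .
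\]
The polynomial $\pi$ is convex on $[0,1]$, with $\pi(0)=4$, $\pi(1/2)=-41/120$ and
$\pi(1)=1/30$. So $D$ is a single interval. The reward has no maximum, because
$g\le u$, $u$ is strictly decreasing, and $g=u$ on $(-\infty,0)$. For $a<0$ and
$x>a$,
\[
h_a[g](x)=h_a[u](x)=u(x)+\int_a^xW(x-y)w(y)\,\diff y>g(x).
\]

(ii) Dynkin's formula gives
$\E_x[u(X_\tau)]=u(x)-\E_x\int_0^\tau w(X_t)\,\diff t$ for bounded stopping times.
It extends to all stopping times, since $u$ is bounded and monotone and $w\ge0$.
Thus
\[
\E_x[g(X_\tau)]=u(x)-\E_x\Bigl[s(X_\tau)+\int_0^\tau w(X_t)\,\diff t\Bigr].
\]
The last expectation is non-negative, and it vanishes for $\tau=T_{\R\setminus C}$.
So $v=u$ and $\{v>g\}=C$. Now suppose that it vanishes for $\tau=T_{\R\setminus E}$
and every $x$. If $x\notin E$, then $\tau=0$, so $s(x)=0$ and $x\notin C$. If $x$ is
interior to $E$, then $\tau>0$, so $w(x)=0$ and $x\in\overline C$.
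\end{proof}

\end{document}
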